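# A Square-Root Law for RCT-Based CATE Estimation Under Covariate Mismatch

Claude

*Autonomous unpublished manuscript*

## Abstract

A covariate imputed in a randomized trial is a function of variables the trial already records. We ask how much it can nevertheless help to have measured that covariate in an observational study. We work in the sparse linear model of Pal, Huling and Asiaee, where the outcome depends on $s$ covariates and each trial-missing covariate depends on $k$ shared ones, and we determine the minimax risk for the trial's conditional average treatment effect up to constants. With $n_o$ observational records, discarding the missing block costs $sk\log p/n_o$. The optimal cost of imputing it is only $k(\sqrt{s\log p}+\log p)/n_o$. No rule that imputes each covariate separately attains this accuracy. A joint refit of the imputation map does attain it, and when the outcome shift involves only trial covariates, one additional LASSO comes within a factor $\sqrt{\log p}$. Consistent estimation is therefore possible at sample sizes where shared-only borrowing and standard LASSO imputation both fail.

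## 1 Introduction

Randomized controlled trials (RCTs) identify conditional average treatment effects (CATEs) but are often too small to estimate them well. One remedy is to fit outcome models in a large observational study (OS) and use the trial to learn a sparse correction (Asiaee et al., 2023; see also Bastani, 2021). Pal, Huling and Asiaee (2026) extend this approach to an OS that records a block $V$ absent from the trial. Their estimator SR-OSCAR uses only the shared covariates $Z$. Their estimator MR-OSCAR imputes each coordinate of $V$ by a sparse regression on $Z$.

Both estimators end up transferring a function of $Z$, and in a linear model the imputed covariates add no new linear functions. Any benefit of $V$ must therefore come from estimation. *How large can this benefit be, and does imputing one covariate at a time realize it?*

Existing guarantees do not settle this. The sparse linear bound of Pal et al. (2026) contains the total residual variance of $V$ given $Z$, which does not shrink with sample size. So does the linear bound for the embedding method of Asiaee and Pal (2026). The closest minimax analysis is that of Chang, Russo and Paul (2024), who also impute by separate LASSO regressions. Their source outcome model is dense and fitted by least squares, at a cost that exceeds the effect studied here. Kwon and Ham (2026) avoid imputation by regressing the source prediction on the target features, and obtain nonparametric rates.

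We answer both questions. Let the outcome models be $s$-sparse, the rows of the imputation map $k$-sparse, and the shift between sources $d$-sparse. Let $\nu^2$ bound the noise covariance of $V$ given $Z$. With $n_r$ trial units and $n_o$ OS units, the minimax risk has order

$$
\frac{d\log p}{n_r}+\frac{s\log p}{n_o}+\nu^2\,\frac{k\left(\sqrt{s\log p}+\log p\right)}{n_o}.
$$

Without $V$, the risk is at least of order $dk\log p/n_r+sk\log p/n_o$, capped at one. The factor $s\log p$ multiplying $k/n_o$ is thus replaced by its square root when $s\ge\log p$. Separate imputation misses this gain because the biases of the $s$ regressions can point in the same direction.

The main technical result is the minimax rate for a row-sparse regression matrix in *operator* norm. In Frobenius norm, Klopp and Tsybakov (2015) showed that estimating the rows separately is optimal. Our problem is closer to estimating the sum of a sparse vector (Cai and Low, 2004; Collier, Comminges and Tsybakov, 2017), whose mixture arguments we adapt. Collier and Dalalyan (2019) found a polynomial gain from grouping when summing vectors most of which vanish. Here every summand may be nonzero, and their supports are unrelated. Persistence of bias under averaging is familiar from the distributed LASSO (Lee et al., 2017). Our bound for arbitrary separate rules uses the change-of-expectation method of Derumigny and Schmidt-Hieber (2023).

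Section 2 gives the model and estimators, Section 3 the risk bounds, and Section 4 their limitations. All proofs are in the Supplement.

## 2 Methods for data borrowing under covariate mismatch

### 2.1 Setup, background, and causal assumptions

Write $X=(U,Z,V)\in\mathbb R^p$, with block dimensions $p_u,p_z,p_v$. The RCT provides $n_r$ i.i.d. copies of $(X^r,A,Y)$, where $X^r=(U,Z)$ and $A\in\{-1,1\}$. Independently, the OS provides $n_o$ i.i.d. copies of $(X^o,A,Y)$, where $X^o=(Z,V)$. Fix $\kappa\ge2$ and put

$$
\ell=\log p,\qquad \omega=\sqrt{s\ell}+\ell .
$$

Bold letters denote data matrices. For a matrix $M$, $M_l$ is its $l$th column and $M[T]$ is its restriction to the rows in $T$. Unmarked vector norms are Euclidean.

**Assumption 1 (Transportable sparse imputation model).** The vectors $Z$ in the OS and $X^r$ in the RCT are centered Gaussian. Their covariances are unknown, with eigenvalues in $[1/\kappa,\kappa]$. In both sources,

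$$
V=\Lambda Z+\varepsilon,\qquad \varepsilon\sim N(0,\Gamma),\qquad \Gamma\preceq\nu^2I,\quad 0<\nu\le1,
$$

with $\varepsilon$ independent of $Z$, and of $X^r$ in the RCT. The matrices $\Lambda$ and $\Gamma$ are unknown. Each row of $\Lambda$ is $k$-sparse, and $\|\Lambda\|_{\rm op}\le1$.

**Assumption 2 (Assignment, outcomes and shift).** In each source, each treatment has probability at least $1/\kappa$ given the observed covariates. In the OS,

$$
Y\mid X^o,A=a\ \sim\ N(\gamma_a^\top Z+\beta_a^\top V,\,1).
$$

In the RCT, $Y=Y(A)$ and

$$
Y(a)=\gamma_a^\top Z+\beta_a^\top V+\delta_a^\top X+\xi_a .
$$

Here $\xi_a\sim N(0,1)$ is independent of $X$, and $A$ is independent of $(V,\xi_1,\xi_{-1})$ given $X^r$. The vector $(\gamma_a,\beta_a)$ is $s$-sparse, $\delta_a$ is $d$-sparse, and both have norm at most one.

The OS regression need not be causal, since confounding bias is part of $\delta_a$. The trial CATE is $\tau^r(x^r)=(\theta_1-\theta_{-1})^\top x^r$, where

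$$
\theta_a=\bigl(\delta_{a,u},\ \gamma_a+\delta_{a,z}+\Lambda^\top(\beta_a+\delta_{a,v})\bigr).\tag{1}
$$

Marginalizing over $V$ can multiply sparsity by $k$. Unlike Pal et al., we place no separate sparsity condition on $\tau^r$. The loss $\Delta_2^2(\hat\tau,\tau^r)$ is the squared $L_2$ distance under the trial law of $X^r$.

Throughout, a LASSO minimizes mean squared error plus $2\lambda\|\cdot\|_1$. In arm-specific fits, units in the other arm contribute zero loss.

#### 2.1.1 Baseline Methods under Covariate Mismatch

An estimator is *trial-only* if it ignores the OS, and *shared-only* if it ignores the recorded values of $V$. SR-OSCAR is shared-only.

An imputation matrix is *coordinatewise* if its $j$th row is $f_j(\mathbf Z,\mathbf V_j)$, for arbitrary measurable functions $f_j$ of these OS data. This covers the imputation step of sparse linear MR-OSCAR with any rowwise tuning, as well as ridge, best-subset and debiased versions.

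#### 2.1.2 Proposed Method: Joint Refitting (JR-OSCAR)

We locate the shared covariates on which many imputation regressions err together, and refit those columns without shrinkage. Split the OS into four folds of size $n=\lfloor n_o/4\rfloor$.

**Pilot fits.** On fold 1, obtain $(\hat\gamma_a,\hat\beta_a)$ by arm-specific least squares over $s$-sparse vectors in the unit ball. Obtain each row of $\tilde\Lambda$ by least squares over $k$-sparse vectors.

**Screening.** Fix a set $T$ of at most $2s$ coordinates of $V$. On each later fold, let $\mathbf R$ be the $n\times|T|$ matrix of residuals $(V-\tilde\Lambda Z)_T$. On fold 2, choose $W\in\mathbb R^{n\times p_z}$ to minimize

$$
\sup\bigl\{|x^\top(\mathbf Z^\top W-I)y|:\ x,y\text{ are }2k\text{-sparse unit vectors}\bigr\}\tag{2}
$$

subject to $\max_l\|W_l\|^2\le2\kappa/n$. This is a variant of the debiasing weights of Javanmard and Montanari (2014). Put $G=\mathbf R^\top W$, and construct $G'$ in the same way on fold 3. Let $J$ contain the $\lceil4k\omega\rceil$ indices with the largest scores

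$$
Q_l=\langle G_l,G_l'\rangle .
$$

**Refitting.** On fold 4, let $P_K$ project onto the span of the columns of $\mathbf Z$ indexed by $J\cup K$. Among $|T|\times p_z$ matrices with at most $2k$ nonzero columns outside $J$, let $\hat\Phi$ minimize

$$
\Psi(\Phi)=\max_{|K|\le4k}\|P_K(\mathbf R-\mathbf Z\Phi^\top)\|_{\rm op}.
$$

Define $\hat\Lambda^{(T)}$ by adding $\hat\Phi$ to rows $T$ of $\tilde\Lambda$.

**Trial calibration.** For each set $S$ of $d$ coordinates of $X$, let $T$ be the union of $\operatorname{supp}\hat\beta_a$ and the $V$-coordinates in $S$. Form the affine space

$$
\Bigl\{\bigl(\delta_u,\ \hat\gamma_a+\delta_z+\hat\Lambda^{(T)\top}(\hat\beta_a+\delta_v)\bigr):\ \operatorname{supp}\delta\subset S\Bigr\}.\tag{3}
$$

Let $\hat\theta_a$ be the least squares fit in trial arm $a$ over the union of these spaces. The estimator $\hat\tau_{\rm JR}$ has coefficient vector $\hat\theta_1-\hat\theta_{-1}$, projected onto the ball of radius 8.

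#### 2.1.3 A LASSO Version: Triple Calibration (TC-OSCAR)

JR-OSCAR uses exhaustive search and knows $s,k,d$. The following estimator needs neither. Split the OS in half. Each LASSO below uses $\lambda=C_0\sqrt{\ell/n}$, where $n$ is the size of the half or of the trial, and $C_0$ is a sufficiently large constant.

1. On the first half, fit $(\hat\gamma_a,\hat\beta_a)$ and the rows of $\tilde\Lambda$ by LASSO.
2. On the second half, regress $\hat\beta_a^\top(V-\tilde\Lambda Z)$ on $Z$ by LASSO, obtaining $\hat e_a$. Put $\hat\vartheta_a=\hat\gamma_a+\tilde\Lambda^\top\hat\beta_a+\hat e_a$.
3. In trial arm $a$, regress $Y-\hat\vartheta_a^\top Z$ on $X^r$ by LASSO. Add the result to $(0,\hat\vartheta_a)$ to obtain $\hat\theta_a$.

Define $\hat\tau_{\rm TC}$ by the same contrast and projection as before. Step 2 is a third kind of calibration, performed within the OS. It resembles the first step of Kwon and Ham (2026), applied to the imputation residual. The pseudo-outcome calibration of Pal et al. is not needed for our rates.

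## 3 Theory

### 3.1 Parameter classes and dimensions

**Assumption 3 (Dimensions).** We have $1\le d\le s\le p_v$, $k\ge1$, $p_z\ge sk\,p^{1/\kappa}$ and $n_r\le n_o\le p^\kappa$. The dimension $p$ exceeds a constant depending on $\kappa$.

This assumption is in force throughout. Let $\mathcal P$ be the class of laws satisfying Assumptions 1 and 2, and write

$$
\mathcal R(\hat\tau)=\sup_{\mathcal P}\mathbb E\,\Delta_2^2(\hat\tau,\tau^r).
$$

The constants $c,C,C_0$, and those implicit in $\lesssim$ and $\asymp$, depend only on $\kappa$.

### 3.2 Lower bounds for the baseline methods

**Theorem 1 (The cost of discarding $V$).** *Every trial-only estimator satisfies $\mathcal R(\hat\tau)\gtrsim\min\{1,sk\ell/n_r\}$. Every shared-only estimator satisfies*

$$
\mathcal R(\hat\tau)\gtrsim\min\Bigl\{1,\ \frac{dk\ell}{n_r}+\frac{sk\ell}{n_o}\Bigr\}.
$$

**Theorem 2 (The cost of coordinatewise imputation).**

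*(a) Every coordinatewise $\hat\Lambda$ satisfies*

$$
\sup_{\mathcal P}\mathbb E\|(\hat\Lambda-\Lambda)^\top\beta_1\|^2\gtrsim\min\Bigl\{1,\ \frac{\nu^2sk\ell}{n_o}\Bigr\}.
$$

*(b) Let $n_o\ge Ck\ell$, and let $\hat\Lambda$ be the rowwise LASSO with penalties at least $C_0\nu\sqrt{\ell/n_o}$. Every estimator computed from $\hat\Lambda$, the trial data, and the exact OS coefficients $(\gamma_a,\beta_a)_{a=\pm1}$ satisfies*

$$
\mathcal R(\hat\tau)\gtrsim\min\Bigl\{1,\ \frac{\nu^2sk\ell}{n_o},\ \frac{\nu k\sqrt s\,\ell}{\sqrt{n_on_r}}\Bigr\}.
$$

At $\nu=1$, part (a) shows that the transferred prediction pays the same $sk\ell/n_o$ as if $V$ had been discarded. Part (b) shows that no calibration on a small trial repairs the LASSO's error, even with perfect outcome models.

### 3.3 The minimax risk and the optimal imputation penalty

**Theorem 3 (Square-root law).** *Suppose $n_r\ge Cd\ell$ and $n_o\ge C(s+k\omega)\ell$. Then*

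$$
\inf_{\hat\tau}\mathcal R(\hat\tau)\ \asymp\ \mathcal R(\hat\tau_{\rm JR})\ \asymp\ \frac{d\ell}{n_r}+\frac{s\ell}{n_o}+\frac{\nu^2k(\sqrt{s\ell}+\ell)}{n_o}.
$$

The three terms are the costs of the shift, the outcome models and the imputation. There is no nonvanishing imputation term, and $p_v$ enters only through $\ell$.

Comparison with Theorem 1 shows two benefits of recording $V$. First, the trial term falls by a factor $k$, because a shift in one coefficient of $V$ can be learned as one parameter. Second, when $\nu=1$, $s\ge\ell$ and $k\ge\sqrt{s\ell}$, the OS term falls by a factor $\sqrt{s\ell}$. Neither benefit requires the imputation noise to be small.

The upper bound rests on the following result.

**Proposition 1 (Operator-norm imputation error).** *Let $n_o\ge C(s+k\omega)\ell$. Let $T$, with $|T|\le2s$, depend only on fold 1. With probability at least $1-Cp^{-\kappa}$,*

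$$
\|(\hat\Lambda^{(T)}-\Lambda)[T]\|_{\rm op}^2\lesssim\frac{\nu^2\bigl(s+k\sqrt{s\ell}+k\ell\bigr)}{n_o}.
$$

This order is optimal for $|T|=s$. The last two terms are forced by the proof of Theorem 3, which uses known unit vectors $\beta_1$. The first is the cost of estimating a single dense column.

The following heuristic explains the square root. Let $\beta_1$ have $s$ equal entries, and let each active column of $\Lambda$ have $t$ entries of size $\nu/\sqrt{n_o}$. There is room for $sk/t$ such columns. Missing one costs $\nu^2t^2/(sn_o)$, so missing all of them costs $\nu^2kt/n_o$. Summing a column over its $s$ rows reveals it once $t$ exceeds $\sqrt{s\ell}$. The hardest case lies at this threshold.

### 3.4 Specialization to LASSO estimators

Let $\mathcal P_0\subset\mathcal P$ be the subclass with $\Gamma\succeq\kappa^{-1}I$ and $\delta_{a,v}=0$. The shift then involves only trial covariates, as in the simulations of Pal et al.

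**Theorem 4 (Risk bound for TC-OSCAR).** *We have*

$$
\sup_{\mathcal P_0}\mathbb E\,\Delta_2^2(\hat\tau_{\rm TC},\tau^r)\lesssim\frac{d\ell}{n_r}+\frac{s\ell}{n_o}+\frac{k\sqrt s\,\ell}{n_o}.
$$

At $\nu=1$, all our lower-bound constructions lie in $\mathcal P_0$, except the one giving $dk\ell/n_r$ in Theorem 1. Under the conditions of Theorem 3, TC-OSCAR is therefore within $\sqrt\ell$ of the minimax risk on $\mathcal P_0$. Substitution in Theorems 1, 2 and 4 gives a concrete separation.

**Corollary 4.1 (One extra LASSO can restore consistency).** *Let $\kappa=4$, $\nu=d=1$, $s=k=n_r=m$, $n_o=\lceil m^{8/5}\rceil$ and $p_u=p_z=p_v=m^3$. As $m\to\infty$, the maximum risk of TC-OSCAR over $\mathcal P_0$ is $O(m^{-1/10}\log m)$. The maximum risk of every shared-only estimator, and of every estimator in Theorem 2(b), stays bounded away from zero.*

## 4 Discussion

OS-only covariates are useful because they split one regression with $sk$ coefficients into $s$ regressions with $k$ coefficients each. Fitting these separately and adding the results loses the square-root gain. Checking the fits jointly in the OS recovers it. For MR-OSCAR, this suggests calibrating the imputed outcome prediction in the OS before calibrating it in the trial.

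The results are worst-case statements for Gaussian models with a sparse shift, and we report no numerical study. The sample-size condition in Theorem 3 is up to a factor $\log p$ stronger than what makes its rate small at $\nu=1$. Theorem 4 covers that range on $\mathcal P_0$, with its extra $\sqrt{\log p}$. We have not shown that the exact rate is attainable in polynomial time over all of $\mathcal P$.

## References

- Asiaee, A., et al. (2023). Leveraging observational data for efficient CATE estimation in randomized controlled trials. arXiv:2306.17478.
- Asiaee, A. and Pal, S. (2026). Improving RCT-based treatment effect estimation under covariate mismatch via calibrated alignment. arXiv:2603.19186.
- Bastani, H. (2021). Predicting with proxies: transfer learning in high dimension. *Management Science* 67.
- Cai, T. T. and Low, M. G. (2004). Minimax estimation of linear functionals over nonconvex parameter spaces. *Ann. Statist.* 32.
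- Chang, J. H., Russo, M. and Paul, S. (2024). Heterogeneous transfer learning for high-dimensional regression with feature mismatch. arXiv:2412.18081.
- Collier, O., Comminges, L. and Tsybakov, A. B. (2017). Minimax estimation of linear and quadratic functionals on sparsity classes. *Ann. Statist.* 45.
- Collier, O. and Dalalyan, A. S. (2019). Multidimensional linear functional estimation in sparse Gaussian models and robust estimation of the mean. *Electron. J. Stat.* 13.
- Derumigny, A. and Schmidt-Hieber, J. (2023). On lower bounds for the bias-variance trade-off. *Ann. Statist.* 51.
- Javanmard, A. and Montanari, A. (2014). Confidence intervals and hypothesis testing for high-dimensional regression. *JMLR* 15.
- Klopp, O. and Tsybakov, A. B. (2015). Estimation of matrices with row sparsity. arXiv:1509.00319.
- Kwon, O.-R. and Ham, D. (2026). Black-box knowledge transfer across distinct feature sets. arXiv:2608.12403.
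- Lee, J. D., Liu, Q., Sun, Y. and Taylor, J. E. (2017). Communication-efficient sparse regression. *JMLR* 18.
- Loh, P.-L. and Wainwright, M. J. (2012). High-dimensional regression with noisy and missing data: provable guarantees with nonconvexity. *Ann. Statist.* 40.
- Pal, S., Huling, J. D. and Asiaee, A. (2026). Improving RCT-based CATE estimation under covariate mismatch via double calibration. arXiv:2603.17066.
- Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

---

## SUPPLEMENTARY MATERIAL

### Auxiliary results

"With high probability" means with failure probability at most $Cp^{-\kappa}$. Each concentration bound below holds with any fixed larger exponent after changing constants, so we may take unions over rows and columns. By (1), $\|\theta_1-\theta_{-1}\|\le8$. Our projected estimators thus have bounded loss, and failure events add at most $Cp^{-\kappa}\le C/n_o$ to their risk.

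We use Gaussian tail bounds, Bernstein's inequality, and the following fact (Vershynin, 2018, Theorem 4.6.1).

**(SV)** Suppose an $n\times m$ matrix $M$ has independent, centered, isotropic rows with bounded sub-Gaussian norm. With probability at least $1-2e^{-t^2}$, $\bigl|\|Mx\|-\sqrt n\bigr|\le C(\sqrt m+t)$ for all unit $x$.

The first two lemmas are standard regression bounds, proved in the form we need. They concern $n$ i.i.d. copies of $(X,D,Y)$ such that:

- $X\sim N(0,\Sigma)$ has dimension at most $p$;
- $D\in\{0,1\}$ and $P(D=1\mid X)\ge1/\kappa$;
- given $X$ and $D=1$, $\xi=Y-X^\top\theta$ is $N(0,\sigma^2)$.

Fits use the units with $D=1$. Put

$$
\|h\|_n^2=\frac1n\sum_iD_i(X_i^\top h)^2,\qquad \langle\xi,h\rangle_n=\frac1n\sum_iD_i\xi_iX_i^\top h,\qquad \|h\|_\Sigma^2=h^\top\Sigma h .
$$

The second moment of $DX$ lies between $\Sigma/\kappa$ and $\Sigma$. After whitening and multiplication by independent signs, (SV) therefore applies to this design on any subspace, modulo $\ker\Sigma$.

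**Lemma 1 (Least squares).** *Let $F$ be contained in a union of at most $e^m$ affine spaces of dimension at most $m$, where $m\ge\ell$ and $n\ge Cm$. Fix $f\in F$. With high probability, least squares over $F$ satisfies*

$$
\|\hat\theta-\theta\|_\Sigma^2\lesssim\|f-\theta\|_\Sigma^2+\sigma^2m/n .
$$

*Proof.* The set $F-\theta$ lies in at most $e^m$ linear spaces of dimension at most $m+1$. By (SV), a chi-square tail bound and a union bound, every $h$ in these spaces satisfies

$$
\|h\|_n\asymp\|h\|_\Sigma,\qquad |\langle\xi,h\rangle_n|\le C\sigma\sqrt{m/n}\,\|h\|_n .
$$

Put $h=\hat\theta-\theta$ and $h_0=f-\theta$. Optimality gives $\|h\|_n^2-2\langle\xi,h\rangle_n\le\|h_0\|_n^2-2\langle\xi,h_0\rangle_n$, and the claim follows. ∎

**Lemma 2 (LASSO).** *Suppose $\Sigma$ has eigenvalues in $[c,C]$, $\sigma\le3$, and $\lambda=C_0\sqrt{\ell/n}$. Fix a decomposition $\theta=\theta^0+\theta^1+e$ with $\theta^0$ being $m$-sparse, and put*

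$$
x=m\lambda^2+\lambda\|\theta^1\|_1+\|e\|^2 .
$$

*If $x$ and $\lambda$ are below a small constant, then with high probability*

$$
\|\hat\theta-\theta\|^2+\lambda\|\hat\theta-\theta^0-\theta^1\|_1\lesssim x .
$$

*Proof.* With high probability, $\|e\|_n\lesssim\|e\|$, and for all $h$,

$$
2|\langle\xi,h\rangle_n|\le\lambda\|h\|_1,\qquad \|h\|^2\lesssim\|h\|_n^2+\lambda^2\|h\|_1^2.\tag{4}
$$

For the last inequality, apply (SV) to all coordinate subspaces of dimension $2r$, with $r=\lfloor cn/\ell\rfloor$. Then apply Lemma 12 in the supplement of Loh and Wainwright (2012) to the centered Gram matrix $M$. That lemma states that if $|v^\top Mv|\le\epsilon$ for all $2r$-sparse unit $v$, then $|v^\top Mv|\le27\epsilon(\|v\|^2+\|v\|_1^2/r)$ for all $v$.

Let $h=\hat\theta-\theta^0-\theta^1$. Comparing the objective at $\hat\theta$ and at $\theta^0+\theta^1$ gives

$$
\|h-e\|_n^2+\lambda\|h\|_1\le\|e\|_n^2+4\lambda\|\theta^1\|_1+4\lambda\sqrt m\,\|h\|.
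$$

Hence $\|h\|_n^2+\lambda\|h\|_1\lesssim u$, where $u=x+\sqrt x\|h\|$. By (4), $\|h\|^2\lesssim u+u^2$. For small $x$, this implies $\|h\|^2\lesssim x$ and then $u\lesssim x$. ∎

**Lemma 3 (Rows and columns).** *If every row of $M$ is $m$-sparse, then $\|M\|_{\rm op}^2\le m\max_l\|M_l\|^2$.*

*Proof.* By Cauchy–Schwarz,

$$
\sum_l(b^\top M_l)^2\le\sum_l\|M_l\|^2\sum_{j:M_{jl}\ne0}b_j^2\le m\|b\|^2\max_l\|M_l\|^2.\qquad∎
$$

### A common device for the lower bounds

In every construction, $X^r$ and the OS vector $Z$ are standard Gaussian, $\Gamma=\nu^2I$, and treatments are independent fair coins. Coefficients not mentioned are zero. Then $\tau^r=\theta^\top z$ for some $\theta\in\mathbb R^{p_z}$. Projecting $\hat\tau$ onto the linear functions of $z$ gives an estimate $\hat\theta$ with $\Delta_2^2(\hat\tau,\tau^r)\ge\|\hat\theta-\theta\|^2$.

Put $q=\lfloor p_z/(sk)\rfloor$, so that $\ell/(2\kappa)\le\log q\le\ell$. Fix $sk$ disjoint *blocks* of $q$ coordinates of $Z$. Let $b_m\in\mathbb R^{p_v}$ have its first $m$ entries equal to $m^{-1/2}$ and the rest zero.

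Suppose that, within a block, $\theta$ is supported on one uniformly random location $I$, where its height is $h$. Let $\hat I$ maximize $|\hat\theta_l|$ over the block. We use two facts.

- If $\hat I\ne I$, the loss in the block is at least $(h-\hat\theta_I)^2+\hat\theta_I^2\ge h^2/2$.
- If the mutual information between $I$ and the data is at most $\frac14\log q$, Fano's inequality gives $P(\hat I\ne I)\ge\frac34-\frac{\log2}{\log q}\ge\frac23$.

To bound the information, we may condition on variables independent of $I$. We then take the average Kullback–Leibler divergence to any conditional law that does not depend on $I$.

In particular, suppose $m$ blocks carry independent uniform spikes of fixed height $h$. Suppose the data depend on their locations only through at most $N$ observations of a Gaussian regression on $Z$, with coefficient $\theta$ and fixed noise variance at least $\sigma^2$. Condition on the design and the other locations, and compare with the regression in which the spike is removed. The information is at most $Nh^2/(2\sigma^2)$. Therefore

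$$
h^2\le\frac{\sigma^2\log q}{2N}\quad\Longrightarrow\quad\text{Bayes risk}\ \ge\ \frac{mh^2}{3}.\tag{5}
$$

### Proofs of Theorems

#### Proof of Theorem 1

Take $\beta_1=b_s$. Assign $k$ blocks to each of the first $s$ rows of $\Lambda$. In each assigned block, put the entry $\sqrt s\,h$ at a uniform location. The rows have disjoint supports, so $\|\Lambda\|_{\rm op}^2=skh^2$. The vector $\theta$ has $sk$ spikes of height $h$.

Without $V$, only the treated outcomes are informative, and their noise variance is $1+\nu^2$. Apply (5) with

$$
h^2=\min\{(sk)^{-1},\ \log q/(2N)\}.
$$

Taking $N=n_r$ proves the trial-only bound. Taking $N=2n_o$ gives $\min\{1,sk\ell/n_o\}$ for shared-only estimators.

Now repeat with $d$ rows, $\beta_1=0$ and $\delta_{1,v}=b_d$. Without $V$ the OS is uninformative, so $N=n_r$. This gives $\min\{1,dk\ell/n_r\}$. ∎

#### Proof of Theorem 2

**Part (a).** Take $\beta_1=b_s$ and

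$$
\mu^2=\min\{(sk)^{-1},\ \nu^2\log q/(2n_o)\}.
$$

Merge the blocks into $k$ groups of $sq$ coordinates. Independently, each group is empty with probability $1/2$, and otherwise has one uniformly chosen active coordinate. The first $s$ rows of $\Lambda$ all equal $\mu$ at the active coordinates. Then $\|\Lambda\|_{\rm op}^2\le sk\mu^2\le1$. Put $\hat\theta=\hat\Lambda^\top b_s$. We may assume its Bayes risk is finite.

Fix a coordinate $l$ in one of the groups, and condition on $\mathbf Z$ and the other groups. Let $\mathbb E_0$ refer to its group being empty, and $\mathbb E_l$ to $l$ being active. By Markov's inequality, $\|\mathbf Z_l\|^2\le2n_o$ with probability at least $1/2$. On this event, the chi-square divergence between the two laws of each $\mathbf V_j$, $j\le s$, is

$$
\exp(\mu^2\|\mathbf Z_l\|^2/\nu^2)-1\le q .
$$

The rows of $\hat\Lambda$ are conditionally independent. Two applications of Cauchy–Schwarz give

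$$
|\mathbb E_l\hat\theta_l-\mathbb E_0\hat\theta_l|\le s^{-1/2}\sum_{j\le s}\sqrt{q\operatorname{Var}_0\hat\Lambda_{jl}}\le\sqrt{sq\operatorname{Var}_0\hat\theta_l}.
$$

Thus $(\mathbb E_l\hat\theta_l)^2\le2sq\,\mathbb E_0\hat\theta_l^2$, and so

$$
s\mu^2\le2\,\mathbb E_l(\hat\theta_l-\sqrt s\mu)^2+4sq\,\mathbb E_0\hat\theta_l^2 .
$$

The conditional Bayes risk at coordinate $l$ is therefore at least

$$
\frac12\mathbb E_0\hat\theta_l^2+\frac1{2sq}\mathbb E_l(\hat\theta_l-\sqrt s\mu)^2\ge\frac{\mu^2}{8q}.
$$

Averaging and summing over the $ksq$ coordinates gives Bayes risk at least $sk\mu^2/16$.

**Part (b).** Put

$$
t=\min\bigl\{s,\lfloor\nu^{-1}\sqrt{sn_o/n_r}\rfloor\bigr\},\qquad g=\lfloor s/t\rfloor,\qquad \mu^2=\min\Bigl\{\frac1{tk},\frac{\nu^2\log q}{4n_o}\Bigr\}.
$$

Take $\beta_1=b_{gt}$ and divide its support into $g$ sets of $t$ rows. Assign $k$ blocks to each set. In each assigned block, all $t$ rows have the entry $\mu$ at a common uniform location. Then $\|\Lambda\|_{\rm op}^2=tk\mu^2\le1$. The vector $\theta$ has $gk$ spikes, of squared height

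$$
h^2=\frac{\mu^2t}{g}\le\frac{2\mu^2t^2}{s}\le\frac{\log q}{2n_r}.
$$

For every such $\Lambda$, $\operatorname{Var}V_j\le2\nu^2$ and $|\mathbb EZ_lV_j|\le\mu$. Bernstein's inequality gives

$$
\max_{j,l}|\mathbf Z_l^\top\mathbf V_j|/n_o<C_0\nu\sqrt{\ell/n_o}
$$

with probability at least $1/2$. On this event, $\hat\Lambda=0$. Given $\Lambda$, the event is independent of the trial, and the OS coefficients are constant under the prior. The Bayes risk is thus at least half that of a trial-only estimator. By (5), it is at least $gkh^2/6=tk\mu^2/6$, which has the stated order. ∎

#### Proof of Proposition 1

Write $\Delta=(\Lambda-\tilde\Lambda)[T]$ and $\eta=\nu^2\omega/n$. All bounds below hold with high probability.

**Step 1: Total pilot error.** The rows of $\Delta$ are $2k$-sparse. Apply Lemma 1 to every row, with $m=k\ell$. Since $s\ell\le\omega^2$,

$$
\|\Delta\|_F^2\lesssim\nu^2sk\ell/n\le k\omega\eta.\tag{6}
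$$

Condition on fold 1. On each later fold, $\mathbf R=\mathbf Z\Delta^\top+\mathbf E$. The rows of $\mathbf E$ are centered Gaussian, independent of $\mathbf Z$, with covariance at most $\nu^2I$.

**Step 2: Debiasing fails on few columns.** Let $\Sigma$ be the OS covariance of $Z$. The choice $W=\mathbf Z\Sigma^{-1}/n$ is feasible in (2), by a chi-square tail bound. For this choice and fixed unit $x,y$, the quantity $x^\top(\mathbf Z^\top W-I)y$ is an average of centered subexponential variables. Bernstein's inequality and $1/4$-nets on all pairs of supports bound (2) by $C\sqrt{k\ell/n}$. The minimizer does at least as well.

For the minimizer, put $B=\Delta(\mathbf Z^\top W-I)$. For any set $K$ of $k$ columns, applying the bound on (2) to each row gives

$$
\sum_{l\in K}\|B_l\|^2\le C\frac{k\ell}{n}\|\Delta\|_F^2\le C\frac{k\omega\ell}{n}\,k\eta\le k\eta .
$$

The last step uses the sample-size condition. So fewer than $k$ columns have $\|B_l\|^2>\eta$. The same holds for the matrix $B'$ from fold 3. Call $l$ *good* if $\|B_l\|^2\le\eta$ and $\|B_l'\|^2\le\eta$. At most $2k$ columns are not good.

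**Step 3: Screening leaves only small good columns.** We have

$$
G_l=\Delta_l+B_l+N_l,\qquad G_l'=\Delta_l+B_l'+N_l',\qquad N_l=\mathbf E^\top W_l,
$$

with $N_l'$ defined likewise on fold 3. Given the designs, $N_l$ and $N_l'$ are independent centered Gaussian vectors with covariance at most $C\nu^2I/n$. Simultaneously for all $l$, $\|N_l'\|^2\lesssim\nu^2(s+\ell)/n$. Conditioning on $N_l'$ then gives

$$
|\langle N_l,N_l'\rangle|\lesssim\nu^2\sqrt{\ell(s+\ell)}/n\le\eta .
$$

Also $|\langle\Delta_l+B_l,N_l'\rangle|\lesssim\|\Delta_l+B_l\|\sqrt\eta$, and symmetrically. Every good column therefore satisfies

$$
\bigl|Q_l-\|\Delta_l\|^2\bigr|\le\tfrac12\|\Delta_l\|^2+C\eta.\tag{7}
$$

The set $J$ contains at least $2k\omega$ good columns. By (6), one of them has $\|\Delta_l\|^2\lesssim\eta$. By (7), its score is at most $C\eta$. All scores outside $J$ are then at most $C\eta$. Using (7) again, $\|\Delta_l\|^2\lesssim\eta$ for every good $l\notin J$.

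Let $\Phi^*$ agree with $\Delta$ on $J$ and on the columns that are not good, and vanish elsewhere. It is feasible for the refit. Lemma 3 gives

$$
\|\Delta-\Phi^*\|_{\rm op}^2\lesssim k\eta.\tag{8}
$$

**Step 4: Refitting.** Condition on the first three folds. By (SV) and (8),

$$
\|\mathbf Z(\Delta-\Phi^*)^\top\|_{\rm op}^2\lesssim(n+s+\ell)k\eta\lesssim\nu^2k\omega .
$$

The set $J$ is now fixed, and there are at most $e^{Ck\ell}$ sets $K$ with $|K|\le4k$. By (SV) and a union bound,

$$
\max_K\|P_K\mathbf E\|_{\rm op}^2\lesssim\nu^2(|J|+s+k\ell).
$$

By the same argument, the columns of $\mathbf Z$ in each $J\cup K$ have smallest singular value at least $c\sqrt n$.

The last two displays give $\Psi(\Phi^*)^2\lesssim\nu^2(s+k\omega)$. The difference $\hat\Phi-\Phi^*$ is supported on the columns in some $J\cup K$, so

$$
c\sqrt n\,\|\hat\Phi-\Phi^*\|_{\rm op}\le\|P_K\mathbf Z(\hat\Phi-\Phi^*)^\top\|_{\rm op}\le\Psi(\hat\Phi)+\Psi(\Phi^*)\le2\Psi(\Phi^*).
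$$

Together with (8), this proves the proposition. ∎

#### Proof of Theorem 3

**Step 1: Upper bound.** In the OS, $\operatorname{Var}(g^\top Z+b^\top V)\ge\kappa^{-1}\|g+\Lambda^\top b\|^2$ for all $g,b$. Lemma 1, with $D=1\{A=a\}$ and $m=s\ell$, therefore gives

$$
\|\hat\gamma_a-\gamma_a+\Lambda^\top(\hat\beta_a-\beta_a)\|^2\lesssim s\ell/n_o.\tag{9}
$$

Fix $S\supset\operatorname{supp}\delta_a$ of size $d$. The associated $T$ depends only on fold 1 and has at most $2s$ elements. Let $f$ be the element of (3) with $\delta=\delta_a$. The $U$-component of $f-\theta_a$ is zero, and its $Z$-component is

$$
\bigl[\hat\gamma_a-\gamma_a+\Lambda^\top(\hat\beta_a-\beta_a)\bigr]+(\hat\Lambda^{(T)}-\Lambda)^\top(\hat\beta_a+\delta_{a,v}).
$$

The vector $\hat\beta_a+\delta_{a,v}$ is supported on $T$ and has norm at most 2. By (9) and Proposition 1,

$$
\|f-\theta_a\|^2\lesssim(s\ell+\nu^2k\omega)/n_o .
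$$

Given $X^r$ and $A=a$, the trial outcome is Gaussian with mean $\theta_a^\top X^r$ and constant variance at most 5. Conditionally on the OS, apply Lemma 1 with $m=d\ell$ to the spaces (3). This adds $Cd\ell/n_r$ and proves the upper bound.

**Step 2: The three elementary lower bounds.** Apply (5) with equality in its condition on $h$, in the following three submodels. The sample-size conditions ensure the norm constraints.

| Vector carrying the spikes | $m$ | $N$ | $\sigma$ | Resulting order |
|---|---|---|---|---|
| $\delta_{1,z}$ | $d$ | $n_r$ | $1$ | $d\ell/n_r$ |
| $\gamma_1$ | $s$ | $2n_o$ | $1$ | $s\ell/n_o$ |
| First row of $\Lambda$, with $\beta_1=b_1$ | $k$ | $2n_o$ | $\nu$ | $\nu^2k\ell/n_o$ |

In the third submodel we also reveal $V$ in the trial, after which the outcomes carry no further information. If $s<\ell$, these bounds finish the proof. Assume from now on that $s\ge\ell$.

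**Step 3: A prior with overlapping rows.** Take $\beta_1=b_s$, and again reveal $V$ in the trial. All information about $\Lambda$ is then in $N=n_o+n_r\le2n_o$ copies of $(Z,V)$. Put

$$
M=\bigl\lceil2\sqrt{s/\log q}\,\bigr\rceil\le3\sqrt{s/\log q}\le s,\qquad \mu^2=\frac{\nu^2}{4N}.
$$

Index $kM$ blocks by $(i,b)$, with $i\le k$ and $b\le M$, and draw independent uniform locations $I_{ib}$ in them. For $i\le k$ and $j\le s$, independently draw a label $c_{ij}$. It equals $0$ with probability $1/2$, and each of $1,\dots,M$ with probability $1/(2M)$. Set

$$
\Lambda_{j,I_{ib}}=\mu\,1\{c_{ij}=b\}.
$$

Each row has at most one nonzero entry for each $i$, so it is $k$-sparse.

The count $t_{ib}=\#\{j:c_{ij}=b\}$ is binomial, with mean

$$
\bar t=\frac{s}{2M}\in\Bigl[\tfrac16\sqrt{s\log q},\ \tfrac14\sqrt{s\log q}\Bigr].
$$

Chebyshev's inequality gives $P(t_{ib}<\bar t/2)\le4/\bar t\le1/12$ for large $p$. Let $\mathcal G$ be the event $\max_{i,b}t_{ib}\le3\sqrt{s\ell}$. The Chernoff bound $P(t_{ib}\ge x)\le2^{-x}$, valid for $x\ge6\bar t$, gives $P(\mathcal G^c)\le p\,2^{-3\ell}\le1/12$. On $\mathcal G$, Lemma 3 gives $\|\Lambda\|_{\rm op}^2\le3k\mu^2\sqrt{s\ell}\le1$. The law then belongs to $\mathcal P$.

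**Step 4: The locations cannot be recovered.** Fix $(i,b)$. Condition on $\mathbf Z$, on all other locations, and on all labels $c_{i'j}$ with $i'\ne i$. Also condition on the labels $c_{ij}$ with the values $0$ and $b$ merged into one symbol. These variables are independent of $I_{ib}$.

Given $I_{ib}=l$, the columns $\mathbf V_j$ are conditionally independent. After subtracting known means, each has law either $\mathcal N_0=N(0,\nu^2I_N)$ or

$$
(1-\pi)\mathcal N_0+\pi N(\mu\mathbf Z_l,\nu^2I_N),\qquad \pi=\frac1{M+1}.
$$

At most $s$ columns have the mixture law. Its chi-square divergence from $\mathcal N_0$ is $\pi^2\{\exp(\|\mathbf Z_l\|^2/(4N))-1\}$, which bounds its Kullback–Leibler divergence. Moreover,

$$
\mathbb E\exp\bigl(\|\mathbf Z_l\|^2/(4N)\bigr)=\bigl(1-\tfrac1{2N}\bigr)^{-N/2}\le\sqrt2 .
$$

The information about $I_{ib}$ is therefore at most $s/M^2\le\frac14\log q$. Hence $P(\hat I_{ib}\ne I_{ib})\ge2/3$.

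**Step 5: Summing over blocks.** With probability at least $\frac23-\frac1{12}-\frac1{12}=\frac12$, the location $I_{ib}$ is missed, $\mathcal G$ holds, and $t_{ib}\ge\bar t/2$. The spike of $\theta$ in this block then has height $\mu t_{ib}/\sqrt s\ge\mu\sqrt s/(4M)$. Since $\mathcal G$ depends only on the parameters,

$$
\mathcal R(\hat\tau)\ge\mathbb E\bigl[\|\hat\theta-\theta\|^2\,1_{\mathcal G}\bigr]\ge kM\cdot\frac12\cdot\frac{\mu^2s}{32M^2}\gtrsim\frac{\nu^2k\sqrt{s\ell}}{n_o}.\qquad∎
$$

#### Proof of Theorem 4

The loss is bounded, so we may assume that the claimed rate is below a small constant. This ensures the smallness conditions in each use of Lemma 2. Let $\lambda\asymp\sqrt{\ell/n_o}$ be the OS penalty.

**Step 1: Initial fits.** On $\mathcal P_0$,

$$
\operatorname{Var}(g^\top Z+b^\top V)\asymp\|g+\Lambda^\top b\|^2+\|b\|^2\asymp\|g\|^2+\|b\|^2 .
$$

Lemma 2 with $\theta^1=e=0$ thus applies to the outcome fits. It gives (9), together with

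$$
\|\hat\beta_a\|\le2,\qquad \|\hat\beta_a\|_1\le\sqrt s+Cs\lambda\lesssim\sqrt s .
$$

Applied to the imputation fits, it shows that every row of $\Lambda-\tilde\Lambda$ has $\ell_1$ norm at most $Ck\lambda$.

**Step 2: Calibration in the OS.** Condition on the first half. The response in the second step of TC-OSCAR is $e_a^\top Z+\hat\beta_a^\top\varepsilon$, where $e_a=(\Lambda-\tilde\Lambda)^\top\hat\beta_a$. Its noise standard deviation is at most 2, and

$$
\|e_a\|_1\le Ck\lambda\|\hat\beta_a\|_1\lesssim k\sqrt s\,\lambda .
$$

Lemma 2, with $\theta^1=e_a$ and the other two components zero, gives $\|\hat e_a-e_a\|^2\lesssim k\sqrt s\,\lambda^2$. Now

$$
\hat\vartheta_a-(\gamma_a+\Lambda^\top\beta_a)=\bigl[\hat\gamma_a-\gamma_a+\Lambda^\top(\hat\beta_a-\beta_a)\bigr]+(\hat e_a-e_a).
$$

By (9), its squared norm is at most $C(s+k\sqrt s)\ell/n_o$.

**Step 3: Calibration in the trial.** Condition on the OS. The last regression has coefficient vector

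$$
(\delta_{a,u},\delta_{a,z})+\bigl(0,\ \gamma_a+\Lambda^\top\beta_a-\hat\vartheta_a\bigr).
$$

Apply Lemma 2 with the first summand as $\theta^0$, the second as $e$, and $\theta^1=0$. This gives

$$
\|\hat\theta_a-\theta_a\|^2\lesssim\frac{d\ell}{n_r}+\frac{(s+k\sqrt s)\ell}{n_o}.
$$

Taking the contrast of the two arms completes the proof. ∎
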